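# Lookahead Overfits Beyond the Learning Rate 2/L: Tight Excess Risk Bounds on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider lookahead with $k$ inner SGD steps of size $\eta$, slow step $\alpha$ and $T$ outer iterations, and put $N=\alpha kT$. For $n$ samples and convex, $G$-Lipschitz, $L$-smooth losses, Zhou et al. bound its generalization error by $O(\eta G^2N/n)$ when $\eta\le 2/L$. This bound depends on the two step sizes only through $\alpha\eta$, so one might hope that a small $\alpha$ permits a larger $\eta$. We show that it does not.

For every $k\ge2$, every $\alpha\in(0,1]$ and $\eta L\ge2+\Delta$, the worst-case generalization error is $\Theta(\eta G^2(\sqrt N+N/n))$, the same as without smoothness. We also determine the worst-case excess risk. These results assume $\Omega(\log n)$ passes, a mild burn-in, and steps no longer than the assumed bound on the distance to the optimum. The constants depend on $\Delta>0$. The hard instances have dimension $O(n)$ and also cover plain SGD, for which they are realizable.

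## 1 Introduction

Lookahead [2] takes $k$ steps of SGD and then keeps a fraction $\alpha$ of the displacement. On convex problems, Theorem 3 of Zhou, Yan, Yuan, Feng and Yan [1] gives the excess risk
$$O\Big(\frac{D^2}{\eta N}+\eta G^2+\frac{\eta G^2N}{n}\Big),\qquad N=\alpha kT, \tag{1}$$
where $D$ is the initial distance to the optimum. The first two terms hold at every learning rate. The last term comes from stability, and its proof needs $\eta\le2/L$.

It is natural to try to relax this condition. For $k=1$, lookahead is SGD with rate $\alpha\eta$, so $\alpha\eta\le2/L$ suffices. For general $k$, the nonconvex stability analysis in [1] treats the interpolated weights as an SGD sequence with rate $\alpha\eta$. Robustness to the inner learning rate was also an original motivation for the method [2].

**Contributions.** We determine what replaces (1) beyond $2/L$. Under the conditions of Sec. 4, the worst-case generalization error is as follows, in units of $\eta G^2$.

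| Method, with $kT$ gradient steps | Learning rate | Generalization error |
|---|---|---|
| SGD with rate $\alpha\eta$ | $\alpha\eta L\le2$ | $O(N/n)$ [3] |
| SGD with rate $\alpha\eta$ | $\alpha\eta L\ge2+\Delta$ | $\Theta(\sqrt{\alpha N}+N/n)$, this work |
| Lookahead, $k\ge2$ | $\eta L\le2$ | $O(N/n)$ [1] |
| Lookahead, $k\ge2$ | $\eta L\ge2+\Delta$ | $\Theta(\sqrt N+N/n)$, this work |

Thus the threshold $2/L$ is sharp for every $\alpha$ once $k\ge2$. Above it, smoothness gives no worst-case improvement. The overfitting term of lookahead also exceeds that of SGD with the same effective rate by a factor $\alpha^{-1/2}$. For the common choice $\alpha=1/2$, $k=5$, we give a problem on which lookahead has constant excess risk while this SGD has excess risk $O(\sqrt{\log n/n})$.

Sec. 2 reviews earlier work, Sec. 3 fixes notation, and Sec. 4 states the results. Appendix A discusses limitations, Appendix B collects auxiliary lemmas, and Appendix C contains the proofs.

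## 2 Related Work

**Smooth convex losses.** Hardt et al. [3] prove stability of SGD for $\eta\le2/L$, and [1] extends their argument to lookahead. Li and Lei [4] remove the Lipschitz assumption and obtain optimistic bounds for lookahead with $\eta\le1/L$. Zhang et al. [12] prove lower bounds of order $1/(\eta T)+\eta T/n$ for GD and SGD. Our examples for the two corresponding terms are of the same elementary kind. Attia and Koren [13] use exponential amplification of a small perturbation to show that Nesterov's method is unstable.

**Nonsmooth convex losses.** Bassily et al. [5] show that the stability of SGD has order $\eta\sqrt T+\eta T/n$, and our upper bound adapts their argument. The term $\eta\sqrt T$ is realized as population risk for GD in [6, 7, 8], with further lower bounds in [10]. The closest result is that of Vansover-Hager et al. [9], who realize it for multi-pass SGD. These constructions are nonsmooth and have no slow step. To our knowledge, even for SGD, this lower bound was not known for losses that are $(2+\Delta)/\eta$-smooth.

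**Borrowed techniques.** We use Feldman's penalty on nearly orthogonal vectors [11], the idea of recording the sample in the iterate and then decoding it [7, 8, 9], and smooth convex interpolation [14]. The additional ingredients are a smooth decoder that acts at exactly one step despite the resets of lookahead, and an oscillator that the slow step cannot damp.

## 3 Notation and Preliminaries

Let $\mathcal S=(z_1,\dots,z_n)$ be an i.i.d. sample with $n\ge2$. Write $F(\theta)=\mathbb E_z\ell(\theta;z)$ and $F_{\mathcal S}(\theta)=\frac1n\sum_i\ell(\theta;z_i)$. For $t=1,\dots,T$, lookahead computes
$$v^{(t)}_0=\theta_{t-1},\qquad v^{(t)}_{\tau+1}=v^{(t)}_\tau-\eta\nabla\ell(v^{(t)}_\tau;z_{i_{t,\tau}})\quad(0\le\tau<k),\qquad \theta_t=(1-\alpha)\theta_{t-1}+\alpha v^{(t)}_k .$$
Unless stated otherwise, the indices are independent and uniform on $[n]$. The case $\alpha=1$ is SGD.

The *iterates* are the points $v^{(t)}_\tau$ with $t\le T$ and $\tau<k$, together with $v_0^{(T+1)}:=\theta_T$. As in [1], the output is $\bar v=\frac1{kT}\sum_{t=1}^T\sum_{\tau=0}^{k-1}v^{(t)}_\tau$. Define
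$$\varepsilon_{\rm gen}=\mathbb E[F(\bar v)-F_{\mathcal S}(\bar v)],\qquad \varepsilon_{\rm exc}=\mathbb E F(\bar v)-\min F .$$

Let $\mathcal P(G,L,D)$ be the class of problems, in any dimension, with convex, $G$-Lipschitz, $L$-smooth losses such that $F$ has a minimizer $\theta^*$ with $\|\theta^*-\theta_0\|\le D$. We allow $L=\infty$, in which case $\nabla\ell$ is a fixed choice of subgradient.

## 4 Excess Risk Analysis of Lookahead Beyond 2/L

### 4.1 Upper Bound

**Theorem 1.** Suppose $\alpha T\ge1$. For every problem in $\mathcal P(G,L,D)$ and every $\eta>0$,
$$\varepsilon_{\rm gen}\le3\eta G^2\sqrt N+\frac{8\eta G^2N}{n},\qquad \varepsilon_{\rm exc}\le\frac{D^2}{2\eta N}+\frac{\eta G^2}{2}+\varepsilon_{\rm gen}.$$
If $\eta L\le2$, then $\varepsilon_{\rm gen}\le4\eta G^2N/n$.

The last statement recovers (1). The rest of this section shows that the additional term is necessary as soon as $\eta L$ exceeds $2$ by a fixed margin.

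### 4.2 Lower Bound

Fix $\Delta\in(0,1]$. From now on, $C$ is a sufficiently large constant and $c>0$ is a sufficiently small constant. Both depend only on $\Delta$, as do the constants in $O(\cdot)$ and $\Theta(\cdot)$.

**Assumption 1.** Either $k\ge2$ or $\alpha=1$. Moreover,
$$\eta L\ge2+\Delta,\qquad \alpha T\ge C,\qquad N\ge C\log(kT).$$

**Theorem 2.** Suppose Assumption 1 holds, $kT\ge4n\log n$ and $N\le n^2$. Let $\sqrt C\le R\le\sqrt N$. There is a problem in $\mathcal P(G,L,\eta G)$, with nonnegative losses and dimension $O(n)$, for which the following holds with probability at least $1/2$. All fast and slow weights stay within distance $\eta GR$ of $\theta_0$, and both outputs $\hat\theta\in\{\bar v,\theta_T\}$ satisfy
$$F_{\mathcal S}(\hat\theta)\le\eta G^2,\qquad F(\hat\theta)-\min F\ge c\,\eta G^2R .$$

If $k$ is even or $\alpha=1$, then also $\min F=0$, and the conditions $kT\ge 4n\log n$ and $N\le n^2$ can be replaced by $kT\ge n$. In this version the conclusions hold for every dataset and every index sequence that visits all $n$ indices in the first $\lceil T/2\rceil$ outer iterations.

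Taking $R=\sqrt N$ gives the term $\eta G^2\sqrt N$. Taking $R=\min\{\sqrt N,D/(\eta G)\}$ shows that projection onto the ball of radius $D\ge\sqrt C\eta G$ around $\theta_0$ still leaves excess risk of order at least $\min\{GD,\eta G^2\sqrt N\}$. The second part covers SGD without replacement from the second pass on.

### 4.3 Tight Rates and Comparison with SGD

**Theorem 3.** Suppose Assumption 1 holds, $kT\ge4n\log n$ and $\eta G\le D$. Then
$$\sup_{\mathcal P(G,L,D)}\varepsilon_{\rm gen}=\Theta\Big(\eta G^2\sqrt N+\frac{\eta G^2N}{n}\Big),$$
$$\sup_{\mathcal P(G,L,D)}\varepsilon_{\rm exc}=\Theta\Big(\min\Big\{GD,\frac{D^2}{\eta N}\Big\}+\eta G^2\sqrt N+\frac{\eta G^2N}{n}\Big).$$

In this regime, lookahead has the worst-case rate of SGD with the same inner rate $\eta$ run for $\alpha kT$ steps. The slow step only shortens the effective run. Applying the theorem to SGD with rate $\alpha\eta$ and $kT$ steps gives the second row of the table in Sec. 1.

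**Corollary 1.** Fix $k\ge2$ and $\alpha=1/2$. Let $T=\lceil4n\log n/k\rceil$, $\eta=D/(G\sqrt N)$ and $L=3/\eta$. For all large $n$, there is a problem in $\mathcal P(G,L,D)$ on which lookahead has $\varepsilon_{\rm exc}=\Omega(GD)$. On the same problem, SGD with rate $\alpha\eta$ and $kT$ steps has $\varepsilon_{\rm exc}=O(GD\sqrt{\log n/n})$.

## A Limitation Discussion

The bounds are worst-case, and the hard instance depends on $(n,\alpha,\eta,k,T)$. They do not rule out an advantage for lookahead on particular problems. We treat constant learning rates only, and our constants deteriorate polynomially as $\Delta\to0$.

For sampling with replacement, runs with fewer than $4\log n$ passes are not characterized. For odd $k$ and $\alpha$ bounded away from $1$, our instance uses gradient noise at the optimum, so we make no claim about realizable problems in that case.

## B Auxiliary Lemmas

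For a finite convex function $f$ and $h>0$, let $f^{[h]}(\theta)=\min_w\{f(w)+\frac h2\|\theta-w\|^2\}$ be its Moreau envelope. Let $H$ be the Huber function, equal to $x^2/2$ for $|x|\le2$ and to $2|x|-2$ otherwise.

**Lemma 1** (standard; see [15]). The function $f^{[h]}$ is convex and $h$-smooth. Its gradient at $\theta$ equals $p$ if and only if $p\in\partial f(\theta-p/h)$. If $f$ is $B$-Lipschitz, then so is $f^{[h]}$, and $f-B^2/(2h)\le f^{[h]}\le f$.

For a nonempty closed convex set $K$, the function $H(\operatorname{dist}(\theta,K))$ is convex, $1$-smooth and $2$-Lipschitz. Its gradient is $\theta-\Pi_K\theta$ wherever $\operatorname{dist}(\theta,K)\le2$.

**Lemma 2** (smooth convex interpolation [14]). Suppose a bounded family of triples $(w_i,p_i,f_i)$ satisfies
$$f_j-f_i-\langle p_i,w_j-w_i\rangle\ge\frac1{2h}\|p_i-p_j\|^2\qquad\text{for all }i,j. \tag{2}$$
Then there is a convex, $h$-smooth, $(\sup_i\|p_i\|)$-Lipschitz function with value $f_i$ and gradient $p_i$ at each $w_i$.

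*Proof.* Put $f(w)=\sup_i\{f_i+\langle p_i,w-w_i\rangle+\|p_i\|^2/(2h)\}$. By (2), the $j$-th piece attains the supremum at $w_j-p_j/h$, with value $f_j-\|p_j\|^2/(2h)$. By Lemma 1, $f^{[h]}$ has the required properties. □

**Lemma 3.** For $\kappa\in(0,1)$ there are unit vectors $\xi_u\in\mathbb R^m$, indexed by the subsets $u\subseteq[2n]$, with $m=O(n/\kappa^3)$ and $0\le\langle\xi_u,\xi_{u'}\rangle\le\kappa$ for $u\ne u'$.

*Proof.* Draw $4^n$ independent uniform words of length $l=\lceil6n/\kappa^2\rceil$ over an alphabet of size $\lceil2/\kappa\rceil$. By Hoeffding's inequality, two words agree in more than $\kappa l$ places with probability at most $e^{-3n}$. Since $16^ne^{-3n}<1$, some draw has no such pair. Encode each letter by a standard basis vector, concatenate, and divide by $\sqrt l$. □

The next lemma shows that two slowly decaying coordinates can single out one inner step, although lookahead repeatedly moves back along its path.

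**Lemma 4.** Let $M=kT$ be large, $\alpha\ge1/M$ and $t_0=\lceil T/2\rceil$. Put
$$\delta=M^{-1},\qquad\nu=M^{-8},\qquad q=1-\nu,\qquad\gamma=1/(4M^2).$$
For each iterate $(t,\tau)$, define $\phi^{t,\tau}\in\mathbb R^2$ by $\phi_i^{t,\tau}=\delta(1-\alpha+\alpha q^{ik})^{t-1}q^{i\tau}$. There is an affine function $J$ with $\|\nabla J\|\le3M^{17}$ and $J(0)\ge1$ such that
$$|J(\phi^{t_0+1,k-1})|\le3M^{-5},\qquad J(\phi^{t,\tau})\ge\gamma-3M^{-5}\quad\text{at every other iterate.}$$

*Proof.* Let $X=kB+\tau\le M$ with $B\sim\mathrm{Bin}(t-1,\alpha)$. Then $\phi_i^{t,\tau}=\delta\,\mathbb Eq^{iX}$, and
$$\mu:=\mathbb EX=\alpha k(t-1)+\tau,\qquad \operatorname{Var}X=(1-\alpha)k(\mu-\tau).$$
The variable $Y=(1-q^X)/\nu$ satisfies $0\le X-Y\le\nu M^2/2$. Its first two moments are the values at $\phi^{t,\tau}$ of the affine functions
$$Y_1(\phi)=\frac{1-\phi_1/\delta}{\nu},\qquad Y_2(\phi)=\frac{1-2\phi_1/\delta+\phi_2/\delta}{\nu^2}.$$
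With $\mu_0=\alpha kt_0+k-1\le M$, set
$$J=Y_2-2\mu_0Y_1+\mu_0^2-(1-\alpha)k(Y_1-k+1).$$
The bounds on $\nabla J$ and $J(0)$ are immediate. Up to an error of at most $3\nu M^3=3M^{-5}$, the value $J(\phi^{t,\tau})$ equals
$$(\mu-\mu_0)^2+(1-\alpha)k(k-1-\tau).$$

This vanishes at $(t_0+1,k-1)$. At any other iterate, one of three cases applies.

- If $\tau=k-1$, then $|\mu-\mu_0|\ge\alpha k\ge1/M$.
- If $\tau<k-1$ and $(1-\alpha)k\ge1/2$, the second term is at least $1/2$.
- If $\tau<k-1$ and $\alpha k>k-1/2$, then $|\mu-\mu_0|=|\alpha k(t-t_0-1)-(k-1-\tau)|\ge1/2$.

In each case the expression is at least $\gamma$. □

**Lemma 5.** Let $0<\epsilon\le0.01$, $\alpha\le1-\epsilon$ and $T\le n^2/\alpha$, with $n$ larger than an absolute constant. Let $\mathcal S$ be an i.i.d. uniform sample from $[2n]$, and let $Z_1,\dots,Z_T$ be independent uniform draws from $\mathcal S$. Let $\pi_0$ be the uniform probability vector on $[2n]$, and put $\pi_t=(1-\alpha)\pi_{t-1}+\alpha e_{Z_t}$. With probability at least $0.8$, every entry of $\pi_0,\dots,\pi_T$ is at most $1-\omega$, where $\omega=\epsilon^{24}/2$.

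*Proof.* Let $j=\lceil12/\alpha\rceil$. Since $(1-\alpha)^{1/\alpha}\ge\epsilon^2$, we have $(1-\alpha)^{j-1}\ge\epsilon^{24}$. For $t<j$, the contribution of $\pi_0$ already puts mass at least $\omega$ outside any single value.

For $t\ge j$, suppose no value fills more than half of the last $j$ draws. Then the mass outside any single value is at least $\frac j2\alpha(1-\alpha)^{j-1}\ge\omega$.

The empirical frequencies $p_z$ of $\mathcal S$ satisfy $\mathbb E\sum_zp_z^2\le1.5/n$. Hence $\sum_zp_z^2\le15/n$ with probability at least $0.9$. Given such an $\mathcal S$, some value fills more than half of $j$ specified draws with probability at most
$$2^j\sum_zp_z^{j/2}\le(240/n)^{j/4}\le(240/n)^{3/\alpha}.$$
The function $u\mapsto ux^u$ decreases on $u\ge1$ when $x\le1/e$. A union bound over $t$ therefore gives failure probability at most $n^2(240/n)^3\le0.1$. □

## C Proof of the Results in Sec. 4

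### C.1 Proof of Theorem 1

**Step 1. Optimization error.** This step is the argument of [1]. Conditionally on $\mathcal S$, an inner step increases $\mathbb E\|v-\theta^*\|^2$ by at most $\eta^2G^2-2\eta\,\mathbb E[F_{\mathcal S}(v)-F_{\mathcal S}(\theta^*)]$. By convexity of the squared norm, the increase over an outer iteration is at most $\alpha$ times the sum of these $k$ quantities. Summing over $t$ and using Jensen's inequality and $\mathbb EF_{\mathcal S}(\theta^*)=\min F$ gives
$$\mathbb EF_{\mathcal S}(\bar v)-\min F\le\frac{D^2}{2\eta N}+\frac{\eta G^2}{2}. \tag{3}$$

**Step 2. Generalization error.** Run the algorithm with the same indices on two datasets that differ in one entry. Let $d$ be the distance between corresponding iterates, and let $E$ be the largest value of $\mathbb Ed^2$ over all iterates.

At a shared sample, monotonicity of subgradients gives $d_+^2\le d^2+4\eta^2G^2$. At the differing sample there is an additional term $4\eta Gd$. That sample is drawn with probability $1/n$, independently of $d$. Hence an inner step increases $\mathbb Ed^2$ by at most $4\eta^2G^2+4\eta G\sqrt E/n$.

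By convexity, completed inner loops count with weight $\alpha$. The total weight at any iterate is $\alpha k(t-1)+\tau\le N+k\le2N$. Thus
$$E\le8N\eta^2G^2+8N\eta G\sqrt E/n,\qquad\text{so}\qquad \sqrt E\le3\eta G\sqrt N+8\eta GN/n .$$

If $\eta L\le2$, steps at shared samples are nonexpansive [3]. Each inner step then increases $\mathbb Ed$ by at most $2\eta G/n$, so $\mathbb Ed\le4\eta GN/n$.

Both bounds pass to $\bar v$. An algorithm whose expected loss changes by at most $\rho$ when one sample is replaced has $\varepsilon_{\rm gen}\le\rho$ [3, Theorem 2.2]. Multiplying the distance bounds by $G$ and using (3) proves the theorem. □

### C.2 Proof of Theorem 2

The weights first record the training set. A selector then gives one tiny push in a direction that encodes this set. The push grows into a sustained oscillation, which drives the weights along a narrow wedge. Only unseen samples penalize the resulting displacement.

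We construct the problem for $\eta=1$, with a Lipschitz constant $G_0$ depending only on $\Delta$, and rescale at the end. Use the notation of Lemmas 3–5, and set
$$\epsilon=\frac{\Delta}{100},\qquad\beta=1+10\epsilon,\qquad\kappa=\frac{\epsilon}{4000},\qquad\Lambda=\frac9\omega,\qquad\zeta=M^{-40}.$$
The hypotheses give $n\le M$, $\alpha\ge1/M$ and $M\ge C$. Call the case "$k$ odd and $\alpha\le1-\epsilon$" the *gated case*. In that case $k\ge3$.

**Step 1. Construction of the loss.** Let $z$ be uniform on $[2n]$. The parameter consists of $r\in\mathbb R^{2n}$, $\phi\in\mathbb R^2$ and $x,y\in\mathbb R^m$. In the gated case there is one more block $b\in\mathbb R^{2n}$. Initially,
$$r=0,\qquad\phi=(\delta,\delta),\qquad x=y=0,\qquad b=\Lambda\pi_0 .$$
Define a closed convex cone and a family of affine functions by
$$K=\{(y,x):|\langle\xi_u,y\rangle|\le\langle\xi_u,x\rangle/R\ \text{ for all }u\},$$
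$$A_u=\frac\gamma2-J(\phi)-M^2\sum_{j\notin u}r_j-\frac{\gamma|u|}{8n}-\zeta\langle\xi_u,y\rangle .$$
The loss is the sum of the following five terms and an amplifier:
$$\begin{aligned}
\text{record:}\quad&H(r_z-\delta),\\
\text{timer:}\quad&(1-q)H(\phi_1)+(1-q^2)H(\phi_2),\\
\text{selector:}\quad&\big(\zeta\max\{0,\max_uA_u\}\big)^{[\epsilon]},\\
\text{wedge:}\quad&\epsilon H(\operatorname{dist}((y,x),K)),\\
\text{penalty:}\quad&\big(\max\{0,\max_{u\not\ni z}\langle\xi_u,x\rangle-2\kappa R\}\big)^{[\epsilon]}.
\end{aligned}$$

To define the amplifier, put
$$\psi(a)=\min\{\beta a,1\},\qquad g_0(y)=H(\|y\|)+\int_0^{\|y\|}\psi(a)\,da .$$
The function $g_0$ is convex, $(2+10\epsilon)$-smooth and $3$-Lipschitz, and $0\le g_0\le4$ on $\|y\|\le2$. Outside the gated case, the amplifier is $g_0(y)$.

In the gated case we switch $g_0$ off at the slow weights, so that an even number of inner steps feel it. Let
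$$B_1=\{\Lambda e_z:z\in[2n]\},\qquad B_0=\{\Lambda\pi:\pi\text{ is a probability vector with all entries at most }1-\omega\}.$$
For $\chi\in\{0,1\}$, $b\in B_\chi$ and $\|y\|\le2$, prescribe the value $\frac12\|b\|^2+\chi g_0(y)$ and the gradient $(b,\chi\nabla g_0(y))$.

These data satisfy (2) with $h=2+10\epsilon$. Two points with equal $\chi$ take their data from a single convex $h$-smooth function. For different values of $\chi$ we have $\|b-b'\|\ge\Lambda\omega=9$. The left side of (2) is then at least $\frac12\|b-b'\|^2-16$, and the right side is at most $\frac14(\|b-b'\|^2+9)$, which is smaller.

Let $g$ be the function given by Lemma 2. The gated amplifier is
$$g(b,y)-\Lambda b_z+\Lambda^2/2 .$$
It is nonnegative, because its value and gradient vanish at $(\Lambda e_z,0)$.

All six terms are convex and nonnegative. The record, timer and amplifier use disjoint variables, and the other three terms are $\epsilon$-smooth. Hence the loss is $(2+13\epsilon)$-smooth. Since $\|\nabla A_u\|\le4M^{17}$, it is Lipschitz with constant $G_0=2\Lambda+10$.

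Let $\theta^*$ have $r=\delta\mathbf 1$, $\phi=0$, $x=y=0$ and $b=\Lambda\pi_0$. The five displayed terms and $g_0$ vanish there; for the selector this uses $J(0)\ge1$. The gated amplifier has zero expected gradient there. Thus $\theta^*$ minimizes the expectation of each term separately, and $\|\theta^*-\theta_0\|\le1$. Outside the gated case, $F(\theta^*)=0$.

**Step 2. The good event.** Let $\mathcal E$ be the event that all indices are drawn in the first $t_0$ outer iterations. In the gated case, include in $\mathcal E$ the conclusion of Lemma 5, with $Z_t$ the last sample of outer iteration $t$.

The lemma applies because $C\le N\le n^2$. Some index is missed with probability at most $ne^{-M/(2n)}\le1/n$. Hence $\mathbb P(\mathcal E)\ge1/2$. The rest of the proof is deterministic on $\mathcal E$, and uses no condition on $n$ other than $n\le M$.

**Step 3. The trajectory.** Let $u_*$ be the set of values in $\mathcal S$, and write $\xi=\xi_{u_*}$. Call the iterate $(t_0+1,k-1)$ the *trigger*. We prove by induction along the run that all fast and slow weights satisfy
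$$r\in[0,\delta]^{2n},\qquad y=s\xi,\qquad x=w\xi,\qquad |s|\le2,\qquad0\le w\le2R, \tag{4}$$
with $s=w=0$ up to and including the trigger. The same induction shows that the selector has nonzero gradient only at the trigger. The conditions in (4) are convex, so it suffices to consider inner steps.

*Penalty.* A training sample $z$ belongs to $u_*$. Every $u\not\ni z$ therefore satisfies $\langle\xi_u,x\rangle\le2\kappa R$. The penalty and its gradient vanish.

*Record and timer.* The record term sets $r_z$ to $\delta$. At the trigger, therefore, $r_j\ge\alpha\delta\ge M^{-2}$ for $j\in u_*$, and $r_j=0$ otherwise. Up to and including the trigger, $\phi=\phi^{t,\tau}$.

*Selector.* Before the trigger, Lemma 4 gives $A_u<0$ for all $u$, so the gradient is zero.

At the trigger, $A_{u_*}\ge\gamma/4$. A proper superset of $u_*$ has a value smaller by at least $\gamma/(8n)$. A set that omits an element of $u_*$ has a value smaller by at least $1-\gamma/4$. Thus $A_{u_*}$ exceeds zero and every other $A_u$ by at least $1/(32M^3)$.

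Put $p=\zeta\nabla A_{u_*}$. A shift by $-p/\epsilon$ changes each $A_u$ by at most $16M^{-6}/\epsilon<1/(64M^3)$. By Lemma 1, the gradient of the selector is exactly $p$.

This step sets $y=\zeta^2\xi$ and sets $r_j=\zeta M^2\le\delta$ for $j\notin u_*$. It perturbs $\phi$ by at most $4\zeta M^{17}$, and the timer dynamics never enlarge that perturbation. At every later iterate,
$$A_u\le-\gamma/2+3M^{-5}+12M^{-6}+2\zeta<0 .$$
So the selector never acts again.

*Wedge.* Write
$$a=|s|,\qquad\lambda=\frac{(a-w/R)_+}{1+R^{-2}}\le a .$$
The projection of $(y,x)$ onto the half-space $\operatorname{sign}(s)\langle\xi,y\rangle\le\langle\xi,x\rangle/R$ is
$$\big(\operatorname{sign}(s)(a-\lambda)\xi,\ (w+\lambda/R)\xi\big).$$
This point lies in $K$, because all inner products $\langle\xi_u,\xi\rangle$ are nonnegative. It is therefore also the projection onto $K$. The distance is at most $a\le2$, so the gradient of the wedge is $\epsilon\lambda(\operatorname{sign}(s)\xi,-\xi/R)$.

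*Amplifier.* In the gated case, each step sets $b=\Lambda e_z$, and the slow value of $b$ is $\Lambda\pi_t\in B_0$. The first step of each inner loop thus has $\chi=0$; call it *idle*. All other steps, and all steps outside the gated case, are *active*.

Except at the trigger, an inner step is therefore
$$w_+=w+\frac{\epsilon\lambda}{R},\qquad
s_+=\begin{cases}-\operatorname{sign}(s)\,(\psi(a)+\epsilon\lambda)&\text{if active},\\ \phantom{-}\operatorname{sign}(s)\,(a-\epsilon\lambda)&\text{if idle}.\end{cases} \tag{5}$$
Since $\psi\le1$ and $\lambda\le2-w/R$, this preserves (4) and completes the induction.

**Step 4. The slow step does not damp the oscillation.** Let $a_t$ be the value of $|s|$ at $\theta_t$. Step 3 gives $a_{t_0+1}=\alpha\zeta^2\ge M^{-81}$. Consider $t>t_0+1$, and note that $\sqrt\beta\,(1-2\epsilon)\ge1$.

If $k$ is even, or in the gated case, an inner loop has an even number of active steps. By (5) it ends with the sign it started with, and
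$$a_t\ge(1-\alpha)a_{t-1}+\alpha\min\{\beta^{k/2}a_{t-1},1\}.$$
In the gated case we used $(1-\epsilon)\beta^{k-1}\ge\beta^{k/2}$ for $k\ge3$.

In the remaining case, $k$ is odd and $\alpha>1-\epsilon$. Then
$$a_t\ge\alpha\min\{\beta^ka_{t-1},1\}-(1-\alpha)a_{t-1}\ge\min\{\beta^{k/2}a_{t-1},\,1-3\epsilon\}.$$

In all cases, $a_{t-1}\ge1/2$ implies $a_t\ge1/2$. If $a_{t-1}<1/2$, the weighted AM–GM inequality gives
$$a_t\ge\min\{\beta^{\alpha k/2}a_{t-1},\ a_{t-1}+\alpha/2,\ 1/2\}.$$
The number of outer iterations needed to reach $1/2$ is therefore at most
$$\frac{162\log M}{\alpha k\log\beta}+\frac4\alpha=T\Big(\frac{162\log M}{N\log\beta}+\frac4{\alpha T}\Big)\le\frac T{20},$$
by Assumption 1. Hence $a_t\ge1/2$ for all $t\ge t_1:=\lceil5T/8\rceil$. By (5), all subsequent fast weights have $|s|\ge1/3$.

**Step 5. Drift and excess risk.** Let $V=(1/3-w/R)_+$. After $t_1$ we have $\lambda\ge V/2$. By (5) and $R^2\le N$, each inner step multiplies $V$ by at most $1-\epsilon/(2N)$. Since $V$ is convex in $w$ and $k\le N$, each outer iteration multiplies it by at most
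$$1-\alpha+\alpha\Big(1-\frac{\epsilon}{2N}\Big)^k\le1-\frac{\alpha k\epsilon}{4N}=1-\frac{\epsilon}{4T}.$$
There are at least $T/10$ outer iterations between $t_1$ and $t_2:=\lceil3T/4\rceil$. From $\theta_{t_2}$ on, every iterate therefore has
$$w\ge\frac R3\big(1-e^{-\epsilon/40}\big)\ge\frac{\epsilon R}{200}.$$

These iterates carry at least one fifth of the weight in $\bar v$. Both outputs thus have $\langle\xi,x\rangle\ge\epsilon R/1000$.

A fresh sample lies outside $u_*$ with probability at least $1/2$. By Lemma 1, its penalty is then at least $\epsilon R/2000-1/(2\epsilon)$. Since $\theta^*$ minimizes the expectation of every term separately and $R\ge\sqrt C$,
$$F(\hat\theta)-F(\theta^*)\ge\frac12\Big(\frac{\epsilon R}{2000}-\frac1{2\epsilon}\Big)\ge\frac{\epsilon R}{8000}.$$

At every iterate and for every training sample, the amplifier is at most $\Lambda^2+4$, the penalty is zero, and each other term is at most $1$. By convexity, $F_{\mathcal S}(\hat\theta)\le G_0^2$. By (4) and $R\ge\sqrt C$, all weights stay within $3R$ of $\theta_0$.

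Finally, let $\sigma=\eta G/G_0$. Replace $\ell(\theta;z)$ by $(\sigma^2/\eta)\ell(\theta/\sigma;z)$, and $\theta_0$ by $\sigma\theta_0$. The new loss is $G$-Lipschitz and $L$-smooth. Its trajectory at rate $\eta$ is $\sigma$ times the one above, and all loss values are multiplied by $\eta G^2/G_0^2$. This proves the first part.

If $k$ is even or $\alpha=1$, we are outside the gated case. Then $\min F=0$, and $\mathcal E$ only asks that all indices be visited. This proves the second part. □

### C.3 Proof of Theorem 3

**Step 1. Upper bounds.** These follow from Theorem 1, except for the minimum with $GD$. If $\eta GN<D$, then $\|\bar v-\theta_0\|\le2\eta GN\le2D$, so $\varepsilon_{\rm exc}\le3GD$.

**Step 2. The optimization term.** Let $\sigma=\min\{G,D/(8\eta N)\}$. On $\mathbb R$, start at $0$ and take the loss $(\sigma(D-x)_+)^{[2/\eta]}$ for every sample. All iterates are at most $2\eta\sigma N\le D/4$. By Lemma 1,
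$$\varepsilon_{\rm exc}\ge\tfrac34\sigma D-\tfrac14\eta\sigma^2\ge\tfrac12\sigma D .$$

**Step 3. The generalization terms.** Suppose first that $N\le n^2$, so that $N/n\le\sqrt N$. Excess risk is nonnegative, so Theorem 2 with $R=\sqrt N$ gives $\varepsilon_{\rm exc}\ge\frac c2\eta G^2\sqrt N$. For that instance, (3) holds with $\eta G$ in place of $D$. Hence $\varepsilon_{\rm gen}\ge\varepsilon_{\rm exc}-\eta G^2$, which has the same order because $N\ge C$.

Now suppose $N>n^2$, so that $N/n>\sqrt N\ge\sqrt C$. By rescaling, assume $\eta=G=1$. Let $z$ be a uniform sign, start at $0$, and take
$$\ell(x;z)=-\frac{zx}{2}+\frac\sigma2H(x),\qquad\sigma=\frac1{8\sqrt n}.$$
The population minimizer is $0$. Given $\mathcal S$, the mean of every inner step lies within $\sigma$ of $\bar z/2$, where $\bar z$ is the sample mean. The output is a nonnegative combination of these steps, with deterministic weights whose total is at least $\alpha k(T-1)/2\ge N/4$.

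Hölder's inequality and $\mathbb E\bar z^4\le3/n^2$ give $\mathbb E|\bar z|\ge(3n)^{-1/2}$. Therefore
$$\mathbb E|\bar v|\ge\frac N4\Big(\frac{\mathbb E|\bar z|}2-\sigma\Big)\ge\frac{N}{32\sqrt n},\qquad
\varepsilon_{\rm exc}\ge\sigma(\mathbb E|\bar v|-1)\ge\frac{N}{256n}-\frac18 .$$
By (3) with $D=0$, also $\varepsilon_{\rm gen}\ge\varepsilon_{\rm exc}-1/2$. Both quantities are thus of order at least $N/n$. Taking the worse of the examples in Steps 2 and 3 proves the theorem. □

### C.4 Proof of Corollary 1

Take $\Delta=1$. Here $N=\Theta(n\log n)$, so the hypotheses of Theorem 2 hold for large $n$, and $\eta G\le D$. With $R=\sqrt N$, that theorem gives $\varepsilon_{\rm exc}\ge\frac c2\eta G^2\sqrt N=\frac c2GD$ for lookahead.

The SGD rate satisfies $\alpha\eta L=3/2\le2$. Theorem 1, applied to SGD with rate $\eta/2$ and $2N$ steps, gives
$$\varepsilon_{\rm exc}\le\frac{D^2}{2\eta N}+\frac{\eta G^2}4+\frac{4\eta G^2N}n=O\Big(GD\sqrt{\frac{\log n}{n}}\Big).\qquad\square$$
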